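# WORST-CASE COMPLEXITY OF THE NONNEGATIVE POLAK–RIBIÈRE METHOD WITH EXACT LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Polak–Ribière method with $\beta_k$ truncated at zero is known to converge globally when the level set is bounded. This paper studies how many iterations it needs, without added restarts, to bring the gradient norm of a nonconvex function below $\varepsilon$. The level set is assumed to have bounded diameter, and each line search is exact and monotone, as when it returns the first local minimizer. The answer depends on the smoothness of the function. If the gradient is Lipschitz continuous, the worst case is of exact order $\varepsilon^{-4}$, the square of the bound for steepest descent. If the Hessian is also Lipschitz continuous, the exponent lies between $9/4$ and $7/3$. If the first eleven derivatives are Lipschitz continuous, $O(\varepsilon^{-2}\log^5(1/\varepsilon))$ iterations suffice, and no finite order of smoothness lowers the exponent $2$. The upper bounds are independent of the dimension. In the lower bounds the dimension is allowed to depend on $\varepsilon$.

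**Key words.** conjugate gradient method, exact line search, nonconvex optimization, worst-case complexity

**AMS subject classifications.** 65K05, 90C26, 90C60

## 1. Introduction.

Let $f:R^n\to R$ be a differentiable function with gradient $g$. To solve

$$\min f(x), \tag{1.1}$$

a conjugate gradient method generates the points

$$x_{k+1}=x_k+\lambda_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.2}$$

where $g_k=g(x_k)$. Our subject is the PR+ method, which truncates the formula of Polak and Ribière [11]:

$$\beta_k=\max\{0,\beta_k^{\rm PR}\},\qquad \beta_k^{\rm PR}=g_k^T(g_k-g_{k-1})/\|g_{k-1}\|^2. \tag{1.3}$$

The line search is exact and monotone, meaning that $\lambda_k>0$ satisfies

$$g_{k+1}^Td_k=0,\qquad f(x_k+\lambda d_k)\ \text{is nonincreasing for }0\le\lambda\le\lambda_k. \tag{1.4}$$

The first stationary point and the first local minimizer along $d_k$ both qualify.

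Powell [13] showed that the untruncated method can fail with such a line search, and he proposed (1.3) in [14]. Gilbert and Nocedal [7] proved that $\liminf\|g_k\|=0$ for PR+ when the level set is bounded. Dai, Han, Liu, Sun, Yin, and Yuan [5] removed the sufficient descent condition from that result for strong Wolfe line searches. They also showed that the boundedness is essential: in [5, Theorem 4.1] the iterates follow an almost straight path forever, while the gradient oscillates across it.

These results give no rate, and the last example shows the difficulty in finding one. Long finite stretches of such a path fit inside a bounded level set, and $f$ hardly decreases along them. One has to determine how long and how frequent they can be.

For comparison, steepest descent finds a point with $\|g\|<\varepsilon$ in $O(\varepsilon^{-2})$ iterations; see [2]. Up to logarithms, accelerated methods achieve $\varepsilon^{-7/4}$ and $\varepsilon^{-5/3}$ when the second and third derivatives, respectively, are also Lipschitz continuous [1]. Conjugate gradient methods remain a practical benchmark for these algorithms but have lacked comparable guarantees [15]. The nonconvex bounds that we know of rely on restart tests or other safeguards, as in [4, 10]. The bounds of [8] concern convex functions and a modified algorithm, and those of [6] for exact line searches assume strong convexity.

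Suppose that the first $p$ derivatives of $f$ have Lipschitz constant $L$ and that the level set has diameter at most $D$. We prove the following bounds on the worst-case number of iterations of (1.2)–(1.4), taken over all dimensions. Factors depending on $p$, $L$, and $D$ are omitted.

| Smoothness | Lower bound | Upper bound |
|---|---|---|
| $p=1$ | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ |
| $p=2$ | $\varepsilon^{-9/4}$ | $\varepsilon^{-7/3}\log^5(1/\varepsilon)$ |
| $3\le p\le10$ | $\varepsilon^{-2}$ | $\varepsilon^{-23(p+1)/(12p+6)}\log^5(1/\varepsilon)$ |
| $p\ge11$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}\log^5(1/\varepsilon)$ |

Thus PR+ can be polynomially slower than steepest descent even when the Hessian is Lipschitz continuous. A fixed finite order of smoothness restores the exponent $2$, but none gives acceleration.

Section 2 contains the basic relations and the upper bound for $p=1$. Section 3 treats $p\ge2$, section 4 constructs the slow examples, and section 5 discusses what remains open.

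## 2. Results for functions with Lipschitz gradients.

We work under the following assumption, in which derivatives are measured in the Euclidean operator norm.

ASSUMPTION 2.1. *For an integer $p\ge1$ and constants $L,D>0$:* (i) *each of $\nabla f,\dots,\nabla^pf$ is Lipschitz continuous on $R^n$ with constant $L$;* (ii) *the level set $\mathcal L=\{x\,|\,f(x)\le f(x_1)\}$ has diameter at most $D$.*

Since $\mathcal L$ contains a minimizer of $f$,

$$\|g(x)\|\le LD\ \ (x\in\mathcal L),\qquad \Delta:=f(x_1)-\min f\le LD^2/2. \tag{2.1}$$

In sections 2 and 3 we consider a run of (1.2)–(1.4) with

$$\|g_k\|\ge\varepsilon\qquad(1\le k\le N+1). \tag{2.2}$$

Let $N_p(\varepsilon)$ be the supremum of such $N$ over all dimensions and all runs that satisfy Assumption 2.1. We write $A\lesssim B$ if $A\le CB$ for all sufficiently small $\varepsilon$, where $C$ and the threshold for $\varepsilon$ depend only on $p,L,D$. We write $A\asymp B$ if also $B\lesssim A$. Put $z_+=\max\{z,0\}$ and

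$$y_k=g_{k+1}-g_k,\qquad u_k=d_k/\|d_k\|,\qquad \ell_k=\|x_{k+1}-x_k\|,\qquad \delta_k=f(x_k)-f(x_{k+1}),$$

$$a_k=-g_k^Tu_k,\qquad c_k=a_k/\|g_k\|.$$

By (1.4), $-g_k^Td_k=\|g_k\|^2$. Hence $c_k=\|g_k\|/\|d_k\|\in(0,1]$ and $c_1=1$. Moreover,

$$a_k=y_k^Tu_k\le L\ell_k. \tag{2.3}$$

Relation (2.5) below is a form of Powell's recurrence for the angles [12].

LEMMA 2.2. *Let $\rho_k=(g_{k+1}^Ty_k)_+/(\|g_k\|\|g_{k+1}\|)$. For $1\le k\le N$,*

$$u_{k+1}=\sqrt{1-c_{k+1}^2}\,u_k-c_{k+1}\frac{g_{k+1}}{\|g_{k+1}\|},\qquad \|u_{k+1}-u_k\|\le2c_{k+1}, \tag{2.4}$$

$$\frac{c_k}{c_{k+1}}=\sqrt{c_k^2+\rho_k^2}\le\frac{\|y_k\|}{\|g_k\|}, \tag{2.5}$$

$$\frac1{a_{k+1}^2}=\frac1{\|g_{k+1}\|^2}+\Big(1-\frac{g_{k+1}^Tg_k}{\|g_{k+1}\|^2}\Big)_+^2\frac1{a_k^2}, \tag{2.6}$$

$$\varepsilon c_k\le2b_k,\qquad\text{where } b_k:=\min\{a_k,a_{k+1}\}. \tag{2.7}$$

*Proof.* The two terms of $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$ are orthogonal, and $\beta_{k+1}\ge0$. This gives (2.4) and $c_{k+1}^{-2}=1+\rho_k^2c_k^{-2}$. The equality in (2.5) and relation (2.6) are rearrangements of the latter. The inequality in (2.5) follows by projecting $y_k$ onto the orthonormal vectors $u_k$ and $g_{k+1}/\|g_{k+1}\|$. It implies

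$$c_k\le c_{k+1}+a_{k+1}/\|g_k\|\le2a_{k+1}/\varepsilon.$$

Since also $\varepsilon c_k\le a_k$, we obtain (2.7). □

The next lemma bounds the decrease of $f$ and the length of the path. Inequality (2.10) is a discrete form of the classical bound of length by total curvature; see [3].

LEMMA 2.3. *Suppose that Assumption 2.1 holds. Then*

$$\delta_k\ge a_k^2/(2L), \tag{2.8}$$

$$\delta_k\gtrsim a_k\min\{\ell_k,a_k^{1/q}\}\qquad(q=1,\dots,p), \tag{2.9}$$

$$\sum_{k=i}^j\ell_k\le D\Big(1+2\sum_{k=i+1}^jc_k\Big)\qquad(1\le i\le j\le N). \tag{2.10}$$

*Proof.* Let $\varphi(\tau)=f(x_k+\tau u_k)$. Then $\varphi'(0)=-a_k$ and $\varphi'\le0$ on $[0,\ell_k]$. The bound $\varphi'(\tau)\le-a_k+L\tau$ and (2.3) give (2.8).

Next, $\varphi'$ differs by at most $L\tau^q$ from its Taylor polynomial of degree $q-1$. By the equivalence of norms on polynomials of that degree, there is $\kappa_q>0$ such that, for $0<r\le\ell_k$,

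$$\delta_k\ge\int_0^r|\varphi'|\ge\kappa_qra_k-Lr^{q+1}.$$

The choice $r=\min\{\ell_k,(\kappa_qa_k/(2L))^{1/q}\}$ proves (2.9). Finally, summation by parts gives

$$\sum_{k=i}^j\ell_k=u_j^T(x_{j+1}-x_i)-\sum_{k=i+1}^j(u_k-u_{k-1})^T(x_k-x_i),$$

and (2.10) follows from (2.4). □

Multiplying the inequalities (2.5), we find that

$$\prod_{k=1}^N\frac{\|y_k\|}{\|g_k\|}\ge\frac{c_1}{c_{N+1}}\ge1. \tag{2.11}$$

THEOREM 2.4. *Suppose that Assumption 2.1 holds with $p=1$. If the method (1.2)–(1.4) satisfies (2.2), then*

$$N\le8L^3D^2\Delta\,\varepsilon^{-4}\le4(LD/\varepsilon)^4. \tag{2.12}$$

*Proof.* Inequality (2.8) gives the Zoutendijk bound [17] $\sum_{k=1}^Nc_k^2\le2L\Delta/\varepsilon^2$. Applying the arithmetic–geometric mean inequality to (2.11), and then (2.10) with $c_1=1$, we get

$$N\le\sum_{k=1}^N\frac{\|y_k\|}{\|g_k\|}\le\frac L\varepsilon\sum_{k=1}^N\ell_k\le\frac{2LD}\varepsilon\sum_{k=1}^Nc_k\le\frac{2LD}{\varepsilon^2}\sqrt{2L\Delta N}.$$

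This and (2.1) prove (2.12). □

## 3. Complexity for smoother functions.

The argument for $p\ge2$ has two parts. We first show that the whole path has length $O(\varepsilon^{-11/6})$. We then show that the gradient can oscillate only a few times on a short piece of the path along which $f$ decreases little. By (2.11), the variation of the gradient controls the number of iterations.

LEMMA 3.1. *Suppose that Assumption 2.1 holds with $p\ge2$. For $2\le k\le N$,*

$$a_k/\ell_k\le L(c_k^2+\ell_{k-1}+\ell_k), \tag{3.1}$$

$$|g_{k+1}^Tg_k|\le L\ell_k(\ell_{k-1}+\ell_k)\|g_k\|^2/a_k, \tag{3.2}$$

$$\delta_{k-1}+\delta_k\gtrsim\min\{\varepsilon^2,b_{k-1}^{3/2}\}. \tag{3.3}$$

*Proof.* If $\beta_k=0$, then $c_k=1$ and $g_{k+1}^Tg_k=0$, so (3.2) is trivial and (3.1) follows from (2.3). Otherwise $\beta_k=\beta_k^{\rm PR}$, and $d_{k-1}^Ty_{k-1}=\|g_{k-1}\|^2$ gives $u_k^Ty_{k-1}=0$. Let $H=\nabla^2f(x_k)$. Since $\|y_j/\ell_j-Hu_j\|\le L\ell_j/2$ for $j=k-1,k$, we have

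$$|u_k^THu_{k-1}|\le L\ell_{k-1}/2,\qquad u_k^THu_k\ge a_k/\ell_k-L\ell_k/2.$$

Also $u_{k-1}^THu_{k-1}\ge0$ by (1.4). The vector $v=u_k-\sqrt{1-c_k^2}\,u_{k-1}$ equals $-c_kg_k/\|g_k\|$. Expanding the inequality $v^THv\le Lc_k^2$ proves (3.1). Furthermore,

$$|g_{k+1}^Tv|\le|g_{k+1}^Tu_{k-1}|=|y_k^Tu_{k-1}|\le L\ell_k(\ell_{k-1}+\ell_k)/2,$$

which proves (3.2).

By (3.1), either $a_k\ell_k\ge\|g_k\|^2/(2L)$ or $\max\{\ell_{k-1},\ell_k\}^2\ge a_k/(4L)$. In both cases (3.3) follows from (2.9) with $q=2$. □

LEMMA 3.2. *Suppose that Assumption 2.1 holds with $p\ge2$ and that $N\le\varepsilon^{-5/2}$. Then*

$$\Lambda:=\sum_{k=1}^N\ell_k\lesssim\varepsilon^{-11/6}. \tag{3.4}$$

*Proof.* Let $\alpha=\varepsilon^{7/6}$, and let $\theta\in(0,1)$ be a small constant. Until $\theta$ is fixed, the implied constants do not depend on it. Divide $\{1,\dots,N\}$ greedily into $O(\theta^{-1}\varepsilon^{-11/6})$ blocks of consecutive indices, each of which is a singleton or satisfies $\sum\delta_k\le\theta\varepsilon^{11/6}$.

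Suppose that $k$ and $k+1$ lie in one block and $b_k\ge\alpha$. We claim that $a_l\ge\alpha/2$ for all $l\ge k$ in that block. Assume this for $k\le l\le j$, where $j\ge k+1$ belongs to the block. For these $l$ we have $a_l^{3/2}\gtrsim\varepsilon^{7/4}$, whereas $\delta_l=o(\varepsilon^{7/4})$. Thus (2.9) with $q=2$ gives $a_l\ell_l\lesssim\delta_l$, and so

$$\sum_{l=k}^j\ell_l\lesssim\theta\varepsilon^{2/3}. \tag{3.5}$$

In particular $a_l/\ell_l\gtrsim\varepsilon^{1/2}$. For $k<l\le j$ the last two terms of (3.1) can therefore be absorbed into its left side, which yields

$$\|g_l\|^2\le2La_l\ell_l\lesssim\delta_l.$$

It follows that $j-k\lesssim\varepsilon^{-1/6}$ and, by (3.2) and (3.5), that

$$\sum_{l=k+1}^j\frac{|g_{l+1}^Tg_l|}{\|g_{l+1}\|^2}\lesssim\frac{\theta\varepsilon^{11/6}}{\alpha\varepsilon^2}\,(\theta\varepsilon^{2/3})^2=\theta^3.$$

Fix $\theta$ so that this sum is at most $\frac12\log2$. Iterating (2.6), we obtain

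$$a_{j+1}^{-2}\le2\big(\alpha^{-2}+(j-k)\varepsilon^{-2}\big)\le4\alpha^{-2},$$

because $\varepsilon^{-13/6}=o(\alpha^{-2})$. The claim follows by induction.

In each block, let $k$ be the first index to which the claim applies, or the last index of the block if there is none. The steps of the block from $k$ onward have total length $O(1)$, by (3.5) or by $\ell_k\le D$. The earlier indices $l$ satisfy $b_l<\alpha$. Applying (2.10) and (2.7) to them, we get

$$\Lambda\lesssim\varepsilon^{-11/6}+\varepsilon^{-1}\sum_{l<N,\ b_l<\alpha}b_l.$$

When $b_l<\alpha$, inequality (3.3) shows that

$$b_l\lesssim\alpha\varepsilon^{-2}(\delta_l+\delta_{l+1})+(\delta_l+\delta_{l+1})^{2/3}.$$

Hölder's inequality now gives $\Lambda\lesssim\varepsilon^{-11/6}+\alpha\varepsilon^{-3}+N^{1/3}\varepsilon^{-1}$, which proves (3.4). □

For the second part, parametrize the polygon $x_1,\dots,x_{N+1}$ by arclength as $\gamma(t)$, with $\gamma(t_k)=x_k$. It lies in $\mathcal L$ by (1.4). Put $G(t)=g(\gamma(t))$, and let $a(t)=a_k$ for $t_k\le t<t_{k+1}$. The right derivative $G'$ is Lipschitz continuous between the knots $t_k$. By (2.4), its jump at $t_k$ has norm at most $2Lc_k$.

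For an interval $J$, let $\mu(J)\le L$ be the essential supremum of $\|G''\|$ on $J$, the knots being ignored. Define

$$M(J)=\int_Ja(t)\,dt,\qquad V(J)=\int_J\frac{\|G'(t)\|}{\|G(t)\|+\varepsilon}\,dt,\qquad\Theta(t',t)=\sum_{t'<t_k\le t}c_k.$$

For every unit vector $w$, direct integration and (2.1) give

$$\int_J\frac{w^TG'}{|w^TG|+\varepsilon}\,dt\le2\log(1+LD/\varepsilon). \tag{3.6}$$

Set $\eta=1/(4+224L)$. The next lemma says that, while the gradient is nearly affine, any turning of the path forces a proportional value of $a(t)$ afterward.

LEMMA 3.3. *Suppose that Assumption 2.1 holds with $p\ge2$. Let $J=[t',t'')$ satisfy $M(J)\le\eta\varepsilon^2$ and $\mu(J)|J|^2\le\eta\varepsilon$. Then*

$$\Theta(t',t)\le28\,a(t)/\varepsilon\qquad(t\in J), \tag{3.7}$$

*and $V(J)\lesssim\log(1/\varepsilon)$.*

*Proof.* Write $v=G'(t')=\|v\|w$ with $\|w\|=1$. If (3.7) holds on $[t',t)$, then

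$$\int_{t'}^t\|G'-v\|\le\mu(J)|J|^2+56L\,M(J)/\varepsilon\le\varepsilon/4. \tag{3.8}$$

Let $t_i$ be the first knot after $t'$. Before $t_i$, (3.7) is trivial. Assume that it holds before a knot $t_j\in J$, where $j\ge i$, and put

$$S_l=\varepsilon(c_i+\dots+c_l)/a_l.$$

To continue the induction we must show that $S_j\le28$. By (3.8),

$$y_l=\ell_lv+e_l\quad(i\le l<j),\qquad\sum_{l=i}^{j-1}\|e_l\|\le\varepsilon/4. \tag{3.9}$$

For these $l$, (2.3) gives $a_l^2\le La_l\ell_l\le L\eta\varepsilon^2$, so $c_l\le1/4$. If $w^Tg_{l+1}\le0$, then (3.9) gives $\rho_l\le1/4$, and hence $c_l\le c_{l+1}/2$ by (2.5).

Let $m$ be the first index in $(i,j]$ with $w^Tg_m>0$. If there is none, then $S_j\le2\varepsilon c_j/a_j\le2$. Otherwise, by (2.7),

$$S_m\le\varepsilon(2c_{m-1}+c_m)/a_m\le5.$$

For $m\le l\le j$, put $\sigma_l=\varepsilon^{-1}\sum_{r=m}^{l-1}\|y_r\|$. Relation (3.9) shows that $w^Tg_l\ge(\sigma_l-\frac12)\varepsilon$, and (2.5) shows that $a_l/a_{l+1}\le\|y_l\|/\|g_{l+1}\|$. Therefore

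$$S_{l+1}\le\frac{1+(\sigma_{l+1}-\sigma_l)S_l}{\max\{1,\sigma_{l+1}-\frac12\}}\qquad(m\le l<j).$$

Let $\bar S_l=\max\{S_l,5\}$. If $\sigma_{l+1}\le1$, then $\bar S_{l+1}\le(1+\sigma_{l+1}-\sigma_l)\bar S_l$, and the product of all such factors is at most $\exp(1)$. If $\sigma_l<1<\sigma_{l+1}$, which happens at most once, then $\bar S_{l+1}\le2\bar S_l$. If $\sigma_l\ge1$, then $\bar S_{l+1}\le\bar S_l$. Thus $S_j\le10\exp(1)<28$, proving (3.7).

Now (3.8) holds on all of $J$. Since $\|G'\|\le w^TG'+2\|G'-v\|$, the bound on $V(J)$ follows from (3.6). □

We remove the restriction on $\mu(J)$ by replacing the gradient with a Taylor polynomial, a device familiar from the work of Yomdin [16]. The turning of the path perturbs this polynomial, so the replacement has to be repeated on several scales. Call $J$ *admissible* if $|J|^p\le\varepsilon$ and $M(J)\le\eta\varepsilon^2$.

LEMMA 3.4. *Suppose that Assumption 2.1 holds with $p\ge2$. Every admissible interval satisfies*

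$$V(J)\lesssim Q:=\big(\log(1/\varepsilon)\big)^{1+\log_2(p-1)}. \tag{3.10}$$

*Proof.* For $X\ge1$, let $W(X)$ be the supremum of $V(J)$ over admissible intervals with $\mu(J)|J|^2\le X\varepsilon$. Cutting $J$ into $\lceil\sqrt{X/\eta}\,\rceil$ equal parts and using Lemma 3.3, we get

$$W(X)\lesssim\sqrt X\log(1/\varepsilon). \tag{3.11}$$

For $p=2$ we can take $X=\max\{1,L\}$, and the proof is complete. For $p\ge3$ we shall prove that

$$W(X)\le C\log(1/\varepsilon)+(p-2)\,W(C\sqrt X), \tag{3.12}$$

where $C\ge1$ is independent of $X$ and $\varepsilon$.

Take $J=[t',t'')$ as in the definition of $W(X)$, and put $\nu=\varepsilon\sqrt X/|J|$. Cut $J$ into $m=\lceil2\sqrt{X/\eta}\,\rceil$ equal cells $J_i=[\tau_{i-1},\tau_i)$. Lemma 3.3 applies to $J_i\cup J_{i+1}$. Integrating (3.7) over $J_{i+1}$ gives

$$|J_{i+1}|\,\Theta(\tau_{i-1},\tau_i)\le28M(J_{i+1})/\varepsilon.$$

Summing over $i<m$, we find that $\Theta(t',\tau_{m-1})\lesssim\nu$. Lemma 3.3 also gives $V(J_m)\lesssim\log(1/\varepsilon)$, so it remains to consider $J'=J\setminus J_m$.

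Let $\gamma_0(t)=\gamma(t')+(t-t')\gamma'(t')$. On $J'$, both $\|\gamma'-\gamma_0'\|$ and $\|\gamma-\gamma_0\|$ are $O(\nu)$. Since $\nabla^2f$ and $\nabla^3f$ are bounded and Lipschitz continuous, $G'$ and $G''$ differ by $O(\nu)$ from the corresponding derivatives of $g\circ\gamma_0$. Let $P$ be the Taylor polynomial of degree $p-2$ of $(g\circ\gamma_0)'$ at $t'$. Because $|J|\le1$ and $|J|^{p-1}\le\nu$, there is a constant $C_1$ such that

$$\|G'-P\|\le C_1\nu,\qquad\|G''-P'\|\le C_1\nu/|J|\qquad\text{a.e. on }J'. \tag{3.13}$$

The polynomial $\|P\|^2$ has degree at most $2p-4$. Hence the part of $J'$ where $\|P\|\le10C_1\nu$ consists of at most $p-2$ intervals. On each such interval $I$ of positive length, Markov's inequality, applied to the scalar projections of $P$, gives $\|P'\|\lesssim\nu/|I|$. By (3.13),

$$\mu(I)|I|^2\lesssim\nu|J|=\varepsilon\sqrt X.$$

These intervals are admissible and account for the last term of (3.12).

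On the rest of $J'$, the curve $P/\|P\|$ has total length bounded in terms of $p$. Indeed, it lies in a space of dimension at most $p-1$, and the derivative of each coordinate has the sign of a polynomial of degree less than $3p$. We can thus divide this set into $O(1)$ intervals, on each of which $P/\|P\|$ is within $1/10$ of a fixed unit vector $w$. There (3.13) implies $w^TG'\ge\|G'\|/2$. By (3.6), each interval contributes $O(\log(1/\varepsilon))$ to $V$. This proves (3.12).

Every admissible interval is covered by the choice $X=\max\{1,L/\varepsilon\}$. After $j=\lceil\log_2\log(1/\varepsilon)\rceil$ applications of the map $X\mapsto C\sqrt X$, this value has become $O(1)$. Therefore (3.11) and (3.12) give $V(J)\lesssim(p-1)^j\log(1/\varepsilon)\lesssim Q$. □

We can now prove the main upper bound.

THEOREM 3.5. *For the method (1.2)–(1.4) under Assumption 2.1 with $p\ge2$,*

$$N_p(\varepsilon)\lesssim\varepsilon^{-\chi_p}\log^5(1/\varepsilon),\qquad
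\chi_p=\begin{cases}7/3,&p=2,\\ 23(p+1)/(12p+6),&3\le p\le10,\\ 2,&p\ge11.\end{cases} \tag{3.14}$$

*Proof.* We may assume that $p\le11$. Since the asserted bound is $o(\varepsilon^{-5/2})$, we may also shorten the run and assume that $N\le\varepsilon^{-5/2}$. Let $h=\varepsilon^s$, where $s=1/2$ if $p=2$ and $s=(p+12)/(12p+6)$ otherwise. Then

$$s\ge1/p,\qquad 11/6+s=\chi_p\ge2,\qquad(2-s)(1+1/p)\le\chi_p. \tag{3.15}$$

From (2.11) and the inequality $1+z\ge2\sqrt z$,

$$N\log2\le\sum_{k=1}^N\log\big(1+\|y_k\|/\|g_k\|\big). \tag{3.16}$$

Each term of this sum is $O(\log(1/\varepsilon))$. The $k$th term is also at most $2V([t_k,t_{k+1}))$, because on that interval

$$\|G(t)\|+\varepsilon\le2\Big(\|g_k\|+\int_{t_k}^t\|G'\|\Big).$$

At most $\Lambda/h$ steps have $\ell_k>h$. For the others, (2.9) with $q=p$ gives $a_k\ell_k\lesssim\delta_k+h\delta_k^{p/(p+1)}$. Hence, by Hölder's inequality,

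$$M_0:=\sum_{\ell_k\le h}a_k\ell_k\lesssim1+hN^{1/(p+1)}.$$

These shorter steps form at most $1+\Lambda/h$ intervals, which can be cut into $O(1+\Lambda/h+M_0/\varepsilon^2)$ admissible intervals. Combining (3.16) with Lemmas 3.2 and 3.4, we obtain

$$N\lesssim Q\big(\varepsilon^{-11/6}h^{-1}+\varepsilon^{-2}+h\varepsilon^{-2}N^{1/(p+1)}\big).$$

By (3.15), this implies $N\lesssim Q^{1+1/p}\varepsilon^{-\chi_p}$. Finally, $(1+\log_2(p-1))(1+1/p)<5$ for $2\le p\le11$. □

COROLLARY 3.6. *Let $f\in C^{12}(R^n)$ have a bounded level set $\mathcal L$. Then the method (1.2)–(1.4) either stops at a stationary point or satisfies*

$$\min_{j\le k}\|g_j\|=O\big(k^{-1/2}\log^{5/2}k\big).$$

*Proof.* Replace $f$ by $\zeta f+(1-\zeta)(f(x_1)+1)$, where $\zeta:R^n\to[0,1]$ is smooth, has compact support, and equals $1$ near $\mathcal L$. The level set and the run are unchanged, and Theorem 3.5 applies with $p=11$. □

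## 4. Slow convergence examples.

As in [13] and [5, section 4], we choose the iterates and gradients first and then fit a function to them. The use of an orbit of an isometry is also familiar from counterexamples such as [9]. Here the gradient oscillates across the path, as in [5, Theorem 4.1], but the path bends just enough to remain in a bounded set.

THEOREM 4.1. *For the method (1.2)–(1.4) under Assumption 2.1, with any fixed $L,D>0$,*

$$N_1(\varepsilon)\gtrsim\varepsilon^{-4},\qquad N_2(\varepsilon)\gtrsim\varepsilon^{-9/4},\qquad N_p(\varepsilon)\gtrsim\varepsilon^{-2}\quad(p\ge3). \tag{4.1}$$

*The dimension of the examples depends on $\varepsilon$. At each of the iterations counted, the line search has only one point satisfying (1.4), and $\beta_k^{\rm PR}>0$ for $k\ge2$.*

*Proof.* The method is invariant under positive scalings of $x$ and $f$. It is therefore enough to give examples in which $L$ and $D$ are bounded independently of $\varepsilon$ and the gradient norms are $\gtrsim\varepsilon$. We work in the Hilbert space $L^2(R)\oplus R$ and pass to a finite-dimensional subspace at the end. Let $e$ be the unit vector of the second summand, and put $z=e^Tx$.

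We use the following criterion. Suppose that an exact line search along the unit vector $u$ changes the gradient from $g$ to $\bar g$. Let $\bar u$ be a combination of $u$ and $-\bar g$ with positive coefficients such that

$$\bar u^T(\bar g-g)=0. \tag{4.2}$$

Then $\beta^{\rm PR}>0$ and the next direction is a positive multiple of $\bar u$. Indeed, if $d$ is the current direction, $\beta^{\rm PR}$ is the only $\beta$ that makes $-\bar g+\beta d$ orthogonal to $\bar g-g$.

*Step 1: The orbit.* Fix a smooth compactly supported function $\psi$ with $\|\psi'\|_{L^2}=1$, and let $\Gamma(t)=\psi(\cdot-t)$. This is a bounded curve of unit speed with bounded derivatives of all orders. Its curvature $\kappa=\|\Gamma''\|>0$ is constant, and

$$\|\Gamma(t)-\Gamma(t')\|\gtrsim\min\{1,|t-t'|\}. \tag{4.3}$$

Put $h=\varepsilon$ if $p=1$ and $h=\sqrt\varepsilon$ if $p\ge2$. For $B\in[\kappa/8,\kappa/2]$ and all integers $k$, define

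$$x_k=\Gamma(kh)+(-1)^kBh^2e,\qquad u_k=(x_{k+1}-x_k)/\ell,\qquad g_k=\varepsilon(\sigma u_{k-1}-u_k)/c,$$

where $\ell=\|x_{k+1}-x_k\|$, $\sigma=u_k^Tu_{k-1}$, and $c=\sqrt{1-\sigma^2}$. These three numbers do not depend on $k$. We have

$$\|g_k\|=\varepsilon,\qquad g_k^Tu_{k-1}=0,\qquad -g_k^Tu_k=a:=\varepsilon c.$$

Taylor expansion gives $\ell\asymp c\asymp h$, $\sigma=1-O(h^2)$, and

$$\frac{g_k}\varepsilon=\frac{-\Gamma''(kh)+4(-1)^kBe}{\sqrt{\kappa^2+16B^2}}+O(h). \tag{4.4}$$

Condition (4.2) for this orbit reads $g_{k+1}^Tg_k/\varepsilon^2=1-\sigma$. The difference of its two sides is independent of $k$, continuous in $B$, and equal to

$$\frac{\kappa^2-16B^2}{\kappa^2+16B^2}+O(h).$$

It therefore vanishes for some $B=\kappa/4+O(h)$, which we now fix.

We can write $g_k=\varepsilon\big(m(kh)+(-1)^k\omega e\big)$, where $\omega=1/\sqrt2+O(h)$ and

$$m(t)=\big[\sigma(\Gamma(t)-\Gamma(t-h))-(\Gamma(t+h)-\Gamma(t))\big]/(c\ell).$$

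The function $m$ and each of its derivatives are bounded uniformly in $h$. By translation invariance, $m_0=m(t)^T\Gamma'(t)$ is constant.

*Step 2: A function with these gradients.* By (4.3) and the implicit function theorem, there is a tube $U$ of fixed radius around $\Gamma$ in which each $x$ has a unique nearest point $\Gamma(t(x))$. The function $t=t(x)$ has bounded derivatives of every positive order. Set

$$\Phi(x)=m(t)^T(x-\Gamma(t))+m_0t.$$

This function is independent of $z$, and $\nabla\Phi(\Gamma(t))=m(t)$. Differentiating $\Phi(\Gamma(t))=m_0t$ twice and using (4.4), we get

$$\Gamma'^T\nabla^2\Phi\,\Gamma'=-m^T\Gamma''=\kappa/\sqrt2+O(h).$$

Hence there is a fixed $r>0$ such that

$$\kappa/2\le u^T\nabla^2\Phi(x)u\le\kappa,\qquad 1/2\le u^T\nabla t(x)\le2 \tag{4.5}$$

whenever $\|x-\Gamma(t')\|\le r$ and $\|u-\Gamma'(t')\|\le r$ for some $t'$.

Let $\vartheta$ be a smooth compactly supported function with $\vartheta(s)=s$ for $|s|\le1$. Define $F_0=\varepsilon\Phi+Z$, where

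$$Z=\varepsilon\omega h\,\vartheta(z/h)\cos(\pi t_+/h)\quad(p=1),\qquad Z=\omega z^2/(2B)\quad(p\ge2).$$

Then $\nabla F_0(x_k)=g_k$ for $k\ge0$. If $p=1$, the function $F_0$ is $C^1$ and piecewise smooth, with uniformly bounded first and second derivatives because $h=\varepsilon$. If $p\ge2$, its derivatives of each positive order are uniformly bounded on $U$. In that case (4.5) shows that $F_0$ is strictly convex along each segment $[x_k,x_{k+1}]$ and slightly beyond it.

*Step 3: Reducing the decrease.* Let $\varphi(\tau)=F_0(x_k+\tau u_k)$, where $k\ge0$ and $0\le\tau\le\ell$. Then $\varphi'(0)=-a$ and $\varphi'(\ell)=0$. By (4.5), $\tau\mapsto t(x_k+\tau u_k)$ maps $[0,\ell]$ diffeomorphically onto $[kh,(k+1)h]$, with uniform bounds on its derivatives and on those of its inverse.

We may thus replace $\varphi'$ by another slope with the same end values by passing to $F=F_0+w(t(x))$, where $w=0$ for $t\le0$. Then $w'(kh)=0$, so the gradients at the points $x_k$ are unchanged. We choose the slope as follows.

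If $p\ge3$, take $w=0$. The decrease in each step is at most $a\ell\lesssim\varepsilon^2$.

If $p=2$, then $a\asymp\varepsilon^{3/2}$ and $\sqrt a=o(\ell)$. Let $\zeta:[0,\ell]\to[0,1]$ be smooth, vanish near the endpoints, equal $1$ on $[\sqrt a,\ell-\sqrt a]$, and satisfy $|\zeta^{(j)}|\lesssim a^{-j/2}$ for $j=1,2$. Take the slope

$$\big[1-(1-\sqrt a/\ell)\zeta(\tau)\big]\varphi'(\tau).$$

Since $|\varphi'|\le a$ and $|\varphi''|+|\varphi'''|\lesssim\varepsilon$, the first three derivatives of $w$ are bounded. Also, $w$ is constant near each point $kh$. The decrease in each step is at most $3a^{3/2}\lesssim\varepsilon^{9/4}$.

If $p=1$, then $a\asymp\varepsilon^2$. Take the slope

$$-\max\{a-\tau,\ a^2(\ell-\tau)/\ell^2\}.$$

Then $w'$ is bounded and Lipschitz continuous, uniformly in $\varepsilon$, and the decrease in each step is at most $a^2\lesssim\varepsilon^4$. The one-sided Hessian $H$ of $F$ at $x_k$, taken from the side $t>kh$, is bounded and satisfies $u_k^THu_k=1$. Therefore $u_{k-1}^THu_{k-1}=1+O(h)>0$, and $F$ increases just beyond $x_k$ in the direction $u_{k-1}$.

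In all three cases, the slope from $x_k$ is negative until $x_{k+1}$ and positive immediately afterward. Thus (1.4) forces the step to $x_{k+1}$.

*Step 4: Entering the orbit.* The method must begin with a steepest descent step, so we put two points $x''$ and $x'$ before $x_0$. Let $u'=u_{-1}$ and $x'=x_0-\tau_0u'$, where $\tau_0$ is a small fixed number.

Both new segments will have length $O(\tau_0)$ and direction $\Gamma'(0)+O(h)$, with constants independent of $\tau_0$. For small $\tau_0$, (4.5) applies along them, and there $t\le0$ and $|z|<h$. The second derivative of $Z$ along them is zero if $p=1$, and is nonnegative and $O(h^2)=O(\varepsilon)$ if $p\ge2$. Hence the second derivative of $F$ along them is $\asymp\varepsilon$. In particular,

$$a':=-\nabla F(x')^Tu'\asymp\varepsilon\tau_0.$$

Put $E=a'\sigma/c-\varepsilon$, which is positive and bounded for small $\varepsilon$. Define

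$$g'=-a'u'-Eg_0/\varepsilon,\qquad u''=\frac{Eu'-a'g_0/\varepsilon}{\|g'\|},\qquad g''=-\frac{a'\|g'\|}{E}\,u''.$$

Since $u'$ and $g_0/\varepsilon$ are orthonormal, $u''$ is a unit vector and

$$g'^Tu''=0,\qquad u'=\frac{E}{\|g'\|}u''-\frac{a'}{\|g'\|^2}g',\qquad u'^T(g'-g'')=0,\qquad u_0^T(g_0-g')=0. \tag{4.6}$$

Moreover, $\|u''-u'\|=O(h)$, $\|g'\|\ge a'$, and $\|g''\|\asymp a'$.

Let $\zeta_1(t)$ be a smooth function equal to $1$ for $t\le-\tau_0/3$ and to $0$ for $t\ge-\tau_0/4$. Set

$$F_1(x)=F(x)+\zeta_1(t(x))\,(g'-\nabla F(x'))^T(x-x').$$

Since $t(x')\le-\tau_0/2$, we have $\nabla F_1(x')=g'$. The added term vanishes on the line through $x'$ with direction $u'$, and it is affine where $t\le-\tau_0/3$. Along the line through $x'$ with direction $u''$, the slope of $F_1$ is therefore zero at $x'$ and has derivative $\asymp\varepsilon$. So there is a point $x''=x'-\tau_1u''$, with $\tau_1\asymp\tau_0$, at which this slope equals $-\|g''\|$.

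Choose a smooth $\zeta_2(t)$, with derivatives bounded independently of $\varepsilon$, that equals $1$ near $t(x'')$ and vanishes for $t\ge(t(x'')+t(x'))/2$. Set

$$F_2(x)=F_1(x)+\zeta_2(t(x))\,(g''-\nabla F_1(x''))^T(x-x'').$$

The new term vanishes along the whole path, and $\nabla F_2(x'')=g''$. By (4.2) and (4.6), the method applied to $F_2$ from $x''$ generates $x'',x',x_0,x_1,\dots$. All the gradient norms are $\gtrsim\varepsilon$.

*Step 5: A bounded level set.* Let $N$ be the integer part of the relevant power of $\varepsilon$ in (4.1). By Step 3, $F(x_k)=O(1)$ for $0\le k\le N$. Since $F_2$ has bounded gradient, it is uniformly bounded on the part of $U$ where $-2\le t\le Nh+2$. Choose a constant $A$, independent of $\varepsilon$, with $F_2\le A-1$ there.

Take a smooth cutoff $\zeta_3$, supported in this part of $U$ and equal to $1$ near the path from $x''$ to $x_N$. A product of functions of $t(x)$ and $\|x-\Gamma(t(x))\|^2$ provides one with uniformly bounded derivatives. Define $f=\zeta_3(F_2-A)$, extended by zero.

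The first $p$ derivatives of $f$ have Lipschitz constants independent of $\varepsilon$. Since $f(x'')<0$, the level set lies in the bounded tube $U$. Finally, restrict $f$ to the span of $x'',x',x_0,\dots,x_N$ and their gradients. This preserves both the bounds and the run, and (4.1) follows. □

## 5. Discussions.

For PR+ with the line search (1.4) and a level set of bounded diameter, the worst-case exponent over all dimensions is exactly $4$ when $p=1$ and exactly $2$ when $p\ge11$. It is strictly larger than $2$ when $p=2$. Since the truncation is inactive in the examples, the lower bounds also hold for the original Polak–Ribière method and for the Hestenes–Stiefel method, which coincides with it under exact line searches.

The proofs describe what becomes of the obstruction found in [5]. The method can make little progress for a long time only if the gradient keeps changing along an almost straight path. A bounded level set forces the path to turn, a Lipschitz Hessian makes turning costly in terms of $f$, and higher derivatives limit the oscillations between turns.

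Several questions remain open. We have not determined the exponent for $2\le p\le10$, and we do not claim that eleven derivatives or the logarithmic factor are necessary. The lower bounds do not settle the worst case in a fixed dimension. Finally, the bounds count iterations rather than function evaluations, and the proof of Theorem 3.5 uses both parts of (1.4). It does not cover Wolfe line searches, or global line minimization that passes over a local maximum.

## REFERENCES

[1] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *"Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions*, in Proc. 34th International Conference on Machine Learning, 2017, pp. 654–663.

[2] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

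[3] G. D. Chakerian, *On some geometric inequalities*, Proc. Amer. Math. Soc., 15 (1964), pp. 886–888.

[4] R. Chan-Renous-Legoubin and C. W. Royer, *A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression*, EURO J. Comput. Optim., 10 (2022), 100044.

[5] Y. H. Dai, J. Y. Han, G. H. Liu, D. F. Sun, H. X. Yin, and Y. Yuan, *Convergence properties of nonlinear conjugate gradient methods*, SIAM J. Optim., 10 (1999), pp. 345–358.

[6] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, *Nonlinear conjugate gradient methods: Worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530, 2023.

[7] J. C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM J. Optim., 2 (1992), pp. 21–42.

[8] S. Karimi and S. Vavasis, *Nonlinear conjugate gradient for smooth convex functions*, arXiv:2111.11613, 2021.

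[9] W. F. Mascarenhas, *The BFGS method with exact line searches fails for non-convex objective functions*, Math. Program., 99 (2004), pp. 49–61.

[10] H. Mohammad, M. S. Muhammad, K. Mohammed, and H. Choi, *A family of spectral restart conjugate gradient methods with iterative complexity, and their applications to image restoration*, arXiv:2612.02940, 2026.

[11] E. Polak and G. Ribière, *Note sur la convergence de méthodes de directions conjuguées*, Rev. Française Informat. Recherche Opérationnelle, 16 (1969), pp. 35–43.

[12] M. J. D. Powell, *Restart procedures for the conjugate gradient method*, Math. Programming, 12 (1977), pp. 241–254.

[13] M. J. D. Powell, *Nonconvex minimization calculations and the conjugate gradient method*, in Numerical Analysis, Lecture Notes in Math. 1066, Springer-Verlag, Berlin, 1984, pp. 122–141.

[14] M. J. D. Powell, *Convergence properties of algorithms for nonlinear optimization*, SIAM Rev., 28 (1986), pp. 487–500.

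[15] S. Xiong, S. Jerad, and C. Cartis, *A parameter-free first-order algorithm for non-convex optimization with $\tilde O(\epsilon^{-5/3})$ global rate*, arXiv:2605.02127, 2026.

[16] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann., 264 (1983), pp. 495–515.

[17] G. Zoutendijk, *Nonlinear programming, computational methods*, in Integer and Nonlinear Programming, J. Abadie, ed., North-Holland, Amsterdam, 1970, pp. 37–86.
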